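# A One-Entry Proof of Surrogate Collapse in Discrete Diffusion Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-step discrete diffusion samplers fill many positions at once, and a mixture of factorized kernels allows these positions to be correlated. Whether the mixture is used depends on the training objective. The surrogate collapse theorem of Anonymous (2026) states that the convexity surrogate is minimized only by the product of the teacher's marginals, while the exact likelihood strictly prefers a mixture for every dependent target. The existing proof of this strict preference differentiates a two-parameter family of mixtures and takes two successive limits. We replace that argument with one explicit mixture: *raise one underestimated entry of the product of marginals to its true value, and renormalize*. The change in the loss has two terms, and $\log u\le u-1$ shows that the gain exceeds the cost. This gives a short, self-contained proof of the whole theorem, with no derivative or small parameter, and an explicit lower bound on the gap.

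## 1 Introduction

Masked diffusion models generate a sequence by revealing its tokens over many steps (Austin et al., 2021; Sahoo et al., 2024). A distilled student takes fewer steps and must therefore reveal several tokens together. If it draws them independently, its divergence from the teacher's transition $q$ is at least the total correlation $\mathrm{TC}(q)$ (Watanabe, 1960; Csiszár, 1975).

A latent shared by all positions lifts this restriction by turning the student into a mixture of products (Hayakawa et al., 2024; Ahmed et al., 2026). Such a student can be scored by the log-likelihood of the mixture, or by a surrogate that averages the log-likelihoods of its components. The main theorem of the MLD3 paper (Anonymous, 2026, Thm. 2) separates the two choices. The surrogate always returns the product of the marginals of $q$. The exact objective does strictly better as soon as $\mathrm{TC}(q)>0$ and two components are available.

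The claim about the surrogate is a direct calculation. The work lies in the strict gap, which must hold however weak the dependence is, and even when all pairs of positions are independent. The original proof obtains it from an infinitesimal perturbation, as do the classical arguments for general mixtures (Lindsay, 1983; Leroux, 1992). We therefore ask:

*Can we simply write down a two-component mixture that beats every factorized kernel?*

Take a sequence to which the teacher gives probability $a$ and the product of marginals gives probability $b<a$. Overwriting $b$ with $a$ gains more than $a-b$ nats, and renormalizing costs less than $a-b$ nats. The result has two components, because a point mass is a product distribution.

This paper makes two **contributions**:

1. We prove all three parts of the surrogate collapse theorem under its original hypotheses. The only tools are $\log u\le u-1$ and, to show that the minimum exists, the extreme value theorem.
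2. We read off from the same calculation a closed-form lower bound on the gap, and a strict improvement with each further component until the target is matched.

## 2 Preliminaries and Background

### 2.1 Mixture kernels and their objectives

**Notation.** We fix the state $\boldsymbol x_t$. The index $i$ runs over its masked positions, and $\boldsymbol x=(x^i)_i$ runs over the finite set of assignments of a token or [MASK] to each of them. The teacher's transition $q$ is an arbitrary distribution on this set, with marginals $q_i$. Logarithms are natural.

**Mixture kernels.** As in Anonymous (2026, Eq. 13), a kernel $p\in\mathcal F_M$ is specified by a probability vector $w=(w_1,\dots,w_M)$ and arbitrary categorical distributions $P^k_i$:

$$
p=\sum_{k=1}^M w_kP^k,\qquad P^k(\boldsymbol x)=\prod_i P^k_i(x^i). \tag{1}
$$

When $k\sim w$ and $\boldsymbol X_s\sim P^k$, the mutual information between the latent and the step is

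$$
\mathrm I(k;\boldsymbol X_s\mid \boldsymbol x_t)=\sum_k w_k\,\mathrm{KL}(P^k\,\|\,p). \tag{2}
$$

**Objectives.** The exact objective is the cross-entropy of the mixture, and the surrogate is the average cross-entropy of its components:

$$
\mathcal L_{\rm exact}(p)=\mathbb E_{\boldsymbol x\sim q}[-\log p(\boldsymbol x)]=\mathrm H(q)+\mathrm{KL}(q\,\|\,p), \tag{3}
$$

$$
\mathcal L_{\rm surr}(p)=\mathbb E_{\boldsymbol x\sim q}\,\mathbb E_{k\sim w}[-\log P^k(\boldsymbol x)]=\sum_k w_k\,\mathcal L_{\rm exact}(P^k). \tag{4}
$$

### 2.2 Factorization error

We write

$$
\Pi(q)=\prod_i q_i,\qquad \mathrm{TC}(q)=\mathrm{KL}\big(q\,\|\,\Pi(q)\big),\qquad \mathcal D_M(q)=\inf_{p\in\mathcal F_M}\mathrm{KL}(q\,\|\,p).
$$

Thus $\mathrm{TC}(q)$ is the error of the product of marginals, and $\mathcal D_M(q)$ is the error that remains with $M$ components.

## 3 The One-Entry Correction

Suppose that a distribution $r$ with finite loss underestimates a sequence $\boldsymbol y$, so that $a=q(\boldsymbol y)>b=r(\boldsymbol y)$. Writing $\delta_{\boldsymbol y}$ for the point mass at $\boldsymbol y$, we define the *one-entry correction* of $r$ as

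$$
r^+=\frac{r+(a-b)\,\delta_{\boldsymbol y}}{1+a-b}. \tag{5}
$$

The numerator multiplies one entry of $r$ by $a/b$, and the denominator rescales all entries equally. Hence (Lemma 2 in App. B.1)

$$
\mathcal L_{\rm exact}(r)-\mathcal L_{\rm exact}(r^+)=\underbrace{a\log\frac ab}_{>\,a-b}\;-\;\underbrace{\log(1+a-b)}_{<\,a-b}\;>\;0. \tag{6}
$$

Since $\delta_{\boldsymbol y}=\prod_i\delta_{y^i}$ is factorized, this improvement costs one extra component.

### 3.1 Surrogate collapse

Taking $r=\Pi(q)$ supplies the strict gap in the following theorem.

**Theorem 1** (Surrogate collapse; Anonymous, 2026, Thm. 2). *The following hold for every $q$ and every $M\ge1$.*

*(i) Each $p\in\mathcal F_M$ satisfies*

$$
\begin{aligned}
\mathcal L_{\rm surr}(p)&=\mathrm H(q)+\sum_k w_k\,\mathrm{KL}(q\,\|\,P^k)\\
&=\sum_i\mathrm H(q_i)+\sum_k w_k\sum_i\mathrm{KL}(q_i\,\|\,P^k_i)\;\ge\;\mathrm H(q)+\mathrm{TC}(q).
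\end{aligned} \tag{7}
$$

*Equality holds exactly when all components of positive weight equal $\Pi(q)$.*

*(ii) With $w$ either prescribed or free, any minimizer $p$ of $\mathcal L_{\rm surr}$ over $\mathcal F_M$ has $p=\Pi(q)$, $\mathrm I(k;\boldsymbol X_s\mid\boldsymbol x_t)=0$, and $\mathrm{KL}(q\,\|\,p)=\mathrm{TC}(q)$.*

*(iii) The infimum $\mathcal D_M(q)$ is attained, and $\min_{\mathcal F_M}\mathcal L_{\rm exact}=\mathrm H(q)+\mathcal D_M(q)$. When $M\ge2$ and $\mathrm{TC}(q)>0$,*

$$
\mathcal D_M(q)<\mathrm{TC}(q),\qquad \min_{\mathcal F_M}\mathcal L_{\rm exact}<\min_{\mathcal F_M}\mathcal L_{\rm surr},
$$

*and $\mathrm I(k;\boldsymbol X_s\mid\boldsymbol x_t)>0$ at every minimizer of $\mathcal L_{\rm exact}$.*

App. B.2 gives the complete proof.

**Relation to the original proof.** Anonymous (2026, App. B.4) argues in six steps that call on a variational identity, a factorization theorem, and a proposition on mutual information. For parts (i) and (ii), we keep the underlying calculation and only shorten it to one identity for product kernels.

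The substantive change is in part (iii). The original proof also starts from an underestimated sequence $\boldsymbol y$. It forms the products $h_\eta=\prod_i[(1-\eta)q_i+\eta\delta_{y^i}]$ and differentiates the loss of $(1-\varepsilon)\Pi(q)+\varepsilon h_\eta$ at $\varepsilon=0$. It then lets $\eta\to1$ to find the sign of the derivative, fixes a suitable $\eta$, and takes $\varepsilon$ small enough. Eq. 6 replaces all of these operations. One could also shorten the original argument by setting $\eta=1$, which gives the classical first-order argument in the direction of a point mass. That version still needs a path of mixtures, a derivative, and an unspecified small weight, and it states no value for the gap.

### 3.2 Size of the gap and the number of components

**Corollary 1** (Explicit gap). *If $M\ge2$ and $a=q(\boldsymbol y)>b=\Pi(q)(\boldsymbol y)$, then*

$$
\mathrm{TC}(q)-\mathcal D_M(q)\;\ge\;a\log\frac ab-\log(1+a-b)\;>\;0. \tag{8}
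$$

*Moreover, for every $M\ge1$, $\mathcal D_M(q)>0$ implies $\mathcal D_{M+1}(q)<\mathcal D_M(q)$.*

We prove this in App. B.3. As an example, let $q$ be uniform on the even-parity strings of $L\ge3$ bits, so that all pairs of positions are independent. Then $a=2^{1-L}$ and $b=2^{-L}$, and a second component gains more than $(2\log2-1)\,2^{-L}$ nats. Eq. 8 is only a lower bound, and the best mixture can gain considerably more than a single corrected entry does.

## 4 Conclusion

We gave a short proof of the surrogate collapse theorem from two facts. The product of marginals is the unique best product kernel, so an average of component losses is smallest when all active components equal it. Unless this product is already the target, correcting one of its entries gives a better kernel with two components, so the exact objective must use the latent.

# Appendix

## A Related work

**Dependence within a step.** Hayakawa et al. (2024) introduced mixtures of products as students for discrete diffusion. Their Proposition 1 uses the fact that point masses are products to show that such mixtures represent every distribution, and we use the same fact for a single point mass. Ahmed et al. (2026) limit what a finite mixture can gain, and show that approximating parity takes exponentially many components. Theorem 1, the choice of an underestimated sequence, and the use of compactness are due to Anonymous (2026). We know of no other earlier proof of that theorem as a whole. The optimality of the product of marginals among product distributions is classical (Csiszár, 1975).

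**Adding a mixture component.** Lindsay (1983) characterizes optimal mixing distributions through directional derivatives toward new components. For regular parametric families, Leroux (1992) shows that the best divergence decreases strictly until the true number of components is reached. Nguyen et al. (2021) give a version of this argument, in which the new weight tends to zero and Fatou's lemma is applied. The second claim of Corollary 1 is the counterpart of this known phenomenon for mixtures of products. Our proof differs by taking one finite step whose weight and gain are both explicit.

**Changing a single entry.** Mixing a model with a point mass at an underpredicted outcome is the idea behind zero-inflated models (Lambert, 1992). The closest precedent for Eq. 5 is in nonnegative tensor approximation, where best approximations of bounded rank always exist (Lim & Comon, 2009). Qi et al. (2016) show that a best least-squares approximation of a tensor of higher nonnegative rank uses all of the allowed rank, since otherwise a spare rank-one term could repair an underestimated entry. We borrow this device. For the log-loss, the repaired table must also be renormalized, and Eq. 6 shows that the repair always pays for this.

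## B Proofs

### B.1 Conventions and auxiliary lemmas

Losses and divergences may equal $+\infty$. We set $-\log0=+\infty$ and omit terms of weight zero from every average. Both lemmas rest on the inequality

$$
\log u\le u-1\quad(u>0),\qquad\text{with equality only at }u=1. \tag{9}
$$

**Lemma 1** (Gibbs' inequality). *Distributions $\mu,\nu$ on a finite set satisfy $\mathrm{KL}(\mu\,\|\,\nu)\ge0$, and the divergence is zero exactly when $\mu=\nu$.*

*Proof.* We may assume that the divergence is finite. Summing over the support of $\mu$, Eq. 9 gives $-\sum\mu\log(\nu/\mu)\ge\sum(\mu-\nu)\ge0$. Equality forces $\nu=\mu$ on this support, and hence everywhere, since both have total mass 1. The converse is immediate. □

**Lemma 2** (One-entry correction). *Let $r\ne q$ be a distribution with $\mathcal L_{\rm exact}(r)<\infty$. Then some $\boldsymbol y$ has $a=q(\boldsymbol y)>b=r(\boldsymbol y)$, and for every such $\boldsymbol y$ the distribution $r^+$ of Eq. 5 satisfies Eq. 6.*

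*Proof.* Such a $\boldsymbol y$ exists because $q$ and $r$ differ and both sum to 1. Finiteness of the loss gives $r>0$ on the support of $q$, so $b>0$. On this support, $(1+a-b)\,r^+/r$ equals $a/b$ at $\boldsymbol y$ and 1 elsewhere. Taking logarithms and averaging under $q$ gives

$$
\mathcal L_{\rm exact}(r)-\mathcal L_{\rm exact}(r^+)=\mathbb E_q\Big[\log\frac{r^+}{r}\Big]=a\log\frac ab-\log(1+a-b).
$$

Eq. 9 at $u=b/a$ and at $u=1+a-b$ gives $a\log(a/b)>a-b>\log(1+a-b)$. □

### B.2 Surrogate collapse

*Proof of Theorem 1.* Write $h=\sum_i\mathrm H(q_i)$.

*Step 1 (product kernels).* For a product $P=\prod_iP_i$, the logarithm splits over positions, so

$$
\mathcal L_{\rm exact}(P)=\sum_i\mathbb E_{q_i}[-\log P_i]=h+\sum_i\mathrm{KL}(q_i\,\|\,P_i)\;\ge\;h. \tag{10}
$$

By Lemma 1, equality holds exactly when $P=\Pi(q)$. Eq. 3 at $\Pi(q)$ then gives $h=\mathrm H(q)+\mathrm{TC}(q)$.

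*Step 2 (parts (i) and (ii)).* Substituting Eqs. 3 and 10 for each $\mathcal L_{\rm exact}(P^k)$ in Eq. 4 gives Eq. 7 and its equality case. For every $w$, equality is achieved by taking all components equal to $\Pi(q)$. The minimum of the surrogate is therefore $h$, with $w$ prescribed or free, and every minimizer has $P^k=\Pi(q)$ whenever $w_k>0$. Hence $p=\Pi(q)$, the information in Eq. 2 is zero, and $\mathrm{KL}(q\,\|\,p)=\mathrm{TC}(q)$.

*Step 3 (part (iii)).* The likelihood $e^{-\mathcal L_{\rm exact}(p)}=\prod_{\boldsymbol x:\,q(\boldsymbol x)>0}p(\boldsymbol x)^{q(\boldsymbol x)}$ is continuous in the parameters $w$ and $P^k_i$, which range over a compact product of simplices. It thus attains its maximum. By Eq. 3, $\mathcal D_M(q)$ is attained and $\min_{\mathcal F_M}\mathcal L_{\rm exact}=\mathrm H(q)+\mathcal D_M(q)$.

Now let $M\ge2$ and $\mathrm{TC}(q)>0$. Then $r=\Pi(q)$ differs from $q$ and has finite loss $h$, so Lemma 2 applies. The correction $r^+$ is a mixture of the two products $\Pi(q)$ and $\delta_{\boldsymbol y}$, so it lies in $\mathcal F_M$. Therefore

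$$
\mathrm H(q)+\mathcal D_M(q)=\min_{\mathcal F_M}\mathcal L_{\rm exact}\;\le\;\mathcal L_{\rm exact}(r^+)\;<\;h=\min_{\mathcal F_M}\mathcal L_{\rm surr}=\mathrm H(q)+\mathrm{TC}(q), \tag{11}
$$

which proves both strict inequalities. Finally, a kernel with $\mathrm I(k;\boldsymbol X_s\mid\boldsymbol x_t)=0$ equals one of its components, by Eq. 2 and Lemma 1. Its exact loss is then at least $h$ by Eq. 10, so it is not a minimizer. □

### B.3 Size of the gap and scope of the theorem

*Proof of Corollary 1.* Eq. 11 gives $\mathrm{TC}(q)-\mathcal D_M(q)\ge h-\mathcal L_{\rm exact}(r^+)$, and Eq. 6 evaluates the right side. For the second claim, let $r$ attain $\mathcal D_M(q)>0$. Then $r\ne q$ and $\mathcal L_{\rm exact}(r)\le h$, so Lemma 2 gives a strictly better kernel $r^+\in\mathcal F_{M+1}$. □

The two remarks below concern the family $\mathcal F_M$ and are not used in the proofs above.

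**Remark 1** (Positive components). Point masses are allowed in Eq. 1, but the gap does not depend on exact zeros. The loss is finite and continuous in the parameters near those of $r^+$. Hence nearby kernels with strictly positive weights and factors also have loss below $h$.

**Remark 2** (Prescribed mask probabilities). Like the original proof, ours concerns the family of Eq. 1, in which each component chooses its own probability of [MASK]. A student built from the analytic reverse step has this probability fixed by the schedule, and the strict gap can fail in that smaller family.

To see this, take two positions and two teacher sub-steps, each of which reveals each masked position independently with a probability in $(0,1)$. The teacher always writes $c$ at position 2. At position 1, it writes $v$ if position 2 was revealed in an earlier sub-step, and $v'\ne v$ otherwise. The events $x^1=v$ and $x^2=\text{[MASK]}$ have positive probability but never occur together, so $\mathrm{TC}(q)>0$. If every $P^k_2$ has the same mask probability as $q_2$, then $P^k_2\le q_2$ on $\{c,\text{[MASK]}\}$. On the support of $q$, the mixture is then at most the product $\big(\sum_kw_kP^k_1\big)\otimes q_2$, and Eq. 10 gives $\mathcal L_{\rm exact}(p)\ge h$ for every $M$.
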